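# Exponential Adaptive Tracking without Excitation under Quasianalytic Parameterization, with a Matching Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Wang, Wen and Lü proved that, for a fully actuated plant that is linear in its unknown parameters, the tracking error and the excited part of the estimation error converge exponentially without any excitation condition. We replace linearity by quasianalytic dependence on the parameters, which includes all real-analytic models. With exact state measurements and no disturbance, the tracking error decays at the assigned feedback rate, and the estimate converges superexponentially to a parameter that reproduces the whole trajectory. No identifiability, convexity, monotonicity or parameter bound is assumed. The result extends to general plants that have an exponential known-parameter design, given a finite preview of the reference, and it allows a known input delay if the plant is forward complete. Conversely, every non-quasianalytic Denjoy–Carleman class contains a plant with two states and one parameter for which no causal controller can guarantee any given rate for both errors. With a positive delay, this holds for the tracking error alone. In general, our update law requires a nonconvex search over stored data.

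## I. Introduction

An adaptive controller learns only from the trajectory that it produces. For an uncertainty $\phi(x)^T\theta$, the usual way to guarantee learning is to assume

$$\int_{t-\tau}^{t}\phi(x(s))\phi(x(s))^T\,ds\ \ge\ cI_p$$

with $c,\tau>0$, either for all large $t$ (persistent excitation) or for one $t$ (interval excitation). Both conditions concern the future closed loop. Their analogues for nonlinear parameterizations can fail on every trajectory, because different parameters may define the same model. This paper asks which parameterizations permit exponential tracking when no such condition is imposed.

### A. Literature Review

Concurrent learning [2] and composite learning [3] reuse past data and need only interval excitation. Estimation under partial excitation is studied in [4]. Shen et al. [1, Theorem 2] remove the excitation assumption for $\dot x=f(x)+u+\phi(x)^T\theta$. Their tracking error and excited estimation error converge exponentially, and the unexcited error stays bounded. Their rate depends on the smallest positive eigenvalue of a data matrix. Karafyllis, Kontorinaki and Krstic [5] obtain regulation at the nominal rate, without excitation, for general linearly parameterized plants. These two papers are the closest to ours. Both rest on the fact that a rank can increase only finitely often.

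Nonlinear parameterizations have been treated under convexity or concavity [6], monotonicity [7] and separability [8]. Concurrent learning for deep networks works with parameter Jacobians and a linearization remainder [9], [10]. A recent stochastic result bounds the time-averaged tracking error [11]. Domination [12] and discontinuous robust feedback [13] suppress the uncertainty without identifying it. Selecting models consistent with the data bounds the number of violations of a specification that tolerates small model errors [14]. We know of no earlier result that gives the conclusions of [1, Theorem 2] for arbitrary analytic parameterizations, or that determines how much regularity they need.

Several of our tools are borrowed. The finiteness of rank is replaced by two theorems of Bierstone and Milman [15]; Sontag [16] used analytic geometry to obtain finiteness in offline identification. Our update law draws on hysteresis switching [17], Ekeland's variational principle [18] and fading regularization [19]. Minimizing the worst residual under disturbances follows the idea of adaptive $\ell_1$ control [20]. Section III uses event triggering and a limiting nominal model as in [5], together with predictor feedback [21]. The converse is inspired by the arbitrarily slow rates of universal learning [22].

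### B. Contributions

- Theorem 2 extends [1, Theorem 2] from linear to quasianalytic parameterizations. In the absence of disturbances, the tracking exponent equals the feedback gain and the entire estimate converges superexponentially. If a box containing the parameter is known, the design also tolerates bounded disturbances of unknown size.
- Theorem 3 gives the same convergence for disturbance-free plants with unmatched uncertainty and a known input delay. It needs an exponential known-parameter design, a finite preview and, for positive delay, forward completeness.
- Theorem 4 and Corollary 1 show that, among Denjoy–Carleman classes, quasianalyticity is also necessary. The lower bound applies even to controllers that probe the plant and know the whole reference.

Section II treats the first-order plant, Section III general plants, and Section IV the converse. Section V gives examples and Section VI concludes.

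**Notations.** $\|\cdot\|$ is the Euclidean norm, and $\operatorname{dist}$ is the associated distance to a set. The true parameter is $\theta$ and a candidate value is $\vartheta$. Differential equations and inequalities hold almost everywhere (a.e.).

## II. Adaptive Control under Quasianalytic Parameterization

Consider

$$\dot x=f(x)+u+g(x,\theta)+d(t),\tag{1}$$

where $x\in\mathbb R^n$ is measured, $u\in\mathbb R^n$, and $\theta\in\mathbb R^p$ is constant and unknown. The maps $f$ and $g$ are known and locally Lipschitz. The disturbance $d$ is zero except in Theorem 2(ii).

### A. Problem Formulation and Preliminaries

Let $e=x-x_r$ for a reference $x_r$. We seek a controller that keeps $x$, $u$ and the estimate $\hat\theta$ bounded, drives $e$ to zero at an assigned exponential rate, and learns everything about $\theta$ that the trajectory reveals.

A *weight* is a sequence $1=M_0\le M_1\le\cdots$ with $M_{l+1}/M_l$ nondecreasing. A map $G(z,\vartheta)$ is *of class $C^M$ in $\vartheta$* if all its $\vartheta$-derivatives are jointly continuous and, on each compact set, there are $A,B$ such that

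$$\|\partial_\vartheta^\alpha G(z,\vartheta)\|\le AB^{|\alpha|}\,|\alpha|!\,M_{|\alpha|}\quad\text{for all multi-indices }\alpha.\tag{2}$$

These are the Denjoy–Carleman classes. Such a class is *quasianalytic* when

$$\sum_{l\ge0}\frac{M_l}{(l+1)M_{l+1}}=\infty.\tag{QA}$$

The weight $M_l=1$ gives the analytic class. The weight $M_l=\prod_{i=1}^l(\ln(i+2))^s$, $s\ge0$, satisfies (QA) exactly when $s\le1$.

**Lemma 1** ([15]). *Let $M$ satisfy (QA) and let $K\subset\mathbb R^p$ be compact.*

*(i) If $Z_1\supseteq Z_2\supseteq\cdots$ are zero sets of $C^M$ functions on $\mathbb R^p$, then $Z_j\cap K$ is eventually constant.*

*(ii) If a $C^M$ function $Q$ on $\mathbb R^p$ has zero set $Z\ne\emptyset$, there are $c,\nu>0$ with $|Q|\ge c\operatorname{dist}(\cdot,Z)^\nu$ on $K$.*

These are Theorem 6.1 and the Łojasiewicz distance inequality in Section 6 of [15]. They are applied to the union of the classes with shifted weights, which satisfies the required axioms by [15, Section 4].

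The next lemma is used only for the converse and is proved in the Appendix.

**Lemma 2.** *Let $M$ violate (QA), and let $K_0,K_1\subset\mathbb R$ be disjoint nonempty compact sets. There are a smooth $\chi$ and a constant $A$ such that $\chi=0$ on $K_0$, $\chi=1$ on $K_1$, and $|\chi^{(l)}|\le A2^l\,l!\,M_l$ on $\mathbb R$ for all $l\ge0$.*

**Assumption 1.** The reference is continuous and piecewise $C^1$, and $x_r,\dot x_r$ are bounded.

**Assumption 2.** The map $g$ is of class $C^M$ in $\vartheta$ for some weight satisfying (QA).

The controller uses neither $M$ nor the constants in (2).

### B. Design and Analysis of the Regression Equation and Update Law

For later use, we design the estimator for the more general model

$$\dot x=F(x,v,\theta),\tag{3}$$

where $F$ is locally Lipschitz and the applied input $v$ is known, measurable and locally bounded. For (1), $F=f+v+g$ and $v=u$. Let $0=t_1<t_2<\cdots$ be update times with limit $t_\infty\le\infty$, and let the trajectory be defined on $[0,t_\infty)$.

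**Regression equation.** Put $r(0,\vartheta)=0$ and

$$r(t,\vartheta)=x(t)-x(t_j)-\int_{t_j}^tF(x(s),v(s),\vartheta)\,ds,\qquad t\in(t_j,t_{j+1}].\tag{4}$$

Then $r(t,\theta)=0$, and no state derivative is needed. Let $J_j$ be one of the two costs

$$Q_j(\vartheta)=\int_0^{t_j}\exp(-s)\|r(s,\vartheta)\|^2ds,\qquad S_j(\vartheta)=\sup_{0\le s\le t_j}\|r(s,\vartheta)\|^2,$$

with the same choice for all $j$. Both are continuous in $\vartheta$ and nondecreasing in $j$, and $Q_j\le S_j$. Both have the zero set

$$\mathcal V_j=\{\vartheta:\ F(x,v,\vartheta)=F(x,v,\theta)\ \text{a.e. on }[0,t_j]\}.$$

The closed set $\mathcal V=\bigcap_j\mathcal V_j$ contains $\theta$. It consists of the parameters that reproduce the whole trajectory.

**Update law.** Fix an initial guess $\hat\theta_0$ and set $\eta_0=1$. At time $t_j$ the controller requests an accuracy $\epsilon_j>0$, which may depend on the data. Define

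$$\eta_j=\min\{\eta_{j-1}/4,\ 2^{-j-5}\epsilon_j\},\qquad \beta_j=1-2^{-j},$$

$$H_j(\vartheta)=\eta_j^{-j}J_j(\vartheta)+2\|\vartheta-\hat\theta_0\|,\qquad P_j(\vartheta)=H_j(\vartheta)+\beta_j\|\vartheta-\hat\theta_{j-1}\|.$$

Choose any $\hat\theta_j$ with

$$P_j(\hat\theta_j)\le\inf P_j+\eta_j,\tag{5}$$

and set $\hat\theta(t)=\hat\theta_j$ on $[t_j,t_{j+1})$. All minimizers lie within $P_j(\hat\theta_0)/2$ of $\hat\theta_0$, so a sufficiently fine finite grid contains a solution of (5).

The growing power of $\eta_j$ will overcome the unknown Łojasiewicz exponent. The strictly increasing $\beta_j$ will prevent the estimate from drifting along $\mathcal V$ or jumping between its components.

**Theorem 1.** *Let the data satisfy (3), with $F$ of class $C^M$ in $\vartheta$ and $M$ satisfying (QA). Then the following hold.*

*(i) $\|\hat\theta_j-\hat\theta_0\|\le3\|\theta-\hat\theta_0\|+\eta_j$ for all $j$.*

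*(ii) For every compact $K$ there are $c,\nu>0$ such that $J_j\ge c\operatorname{dist}(\cdot,\mathcal V)^\nu$ on $K$ for all large $j$.*

*(iii) There is $\theta_\infty\in\mathcal V$ such that $\hat\theta_j\to\theta_\infty$ and $\|\hat\theta_j-\theta_\infty\|\le\epsilon_j$ for all large $j$.*

*Proof.* **(i)** By (5) and the triangle inequality, every $\vartheta$ satisfies

$$H_j(\hat\theta_j)\le H_j(\vartheta)+\beta_j\|\vartheta-\hat\theta_j\|+\eta_j.\tag{6}$$

Bounding the middle term by $\|\vartheta-\hat\theta_0\|+\|\hat\theta_j-\hat\theta_0\|$ gives

$$\eta_j^{-j}J_j(\hat\theta_j)+\|\hat\theta_j-\hat\theta_0\|\le\eta_j^{-j}J_j(\vartheta)+3\|\vartheta-\hat\theta_0\|+\eta_j.\tag{7}$$

This inequality uses only (5). Taking $\vartheta=\theta$ proves (i), and also gives

$$J_j(\hat\theta_j)\le C_0\eta_j^{\,j},\qquad C_0=3\|\theta-\hat\theta_0\|+1.\tag{8}$$

**(ii)** Since $(x,v)$ is bounded on $[0,t_j]$, the maps $r(s,\cdot)$ satisfy (2) on compact sets, uniformly in $s\le t_j$. Leibniz's rule and $M_iM_l\le M_{i+l}$ bound $|\partial_\vartheta^\alpha\|r\|^2|$ by $A^2B^{|\alpha|}(|\alpha|+1)!\,M_{|\alpha|}$. Hence $Q_j$ is of class $C^M$.

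We may take $K$ to be a closed ball centered at $\theta$. Let $K'$ be the concentric ball of twice the radius. By Lemma 1(i), there is $j_*$ with $\mathcal V_{j_*}\cap K'=\mathcal V\cap K'$.

For $\vartheta\in K$, a nearest point of $\mathcal V_{j_*}$ is within $\|\vartheta-\theta\|$ of $\vartheta$. It therefore lies in $K'$, and hence in $\mathcal V$. So the distances to $\mathcal V_{j_*}$ and to $\mathcal V$ agree on $K$. Now apply Lemma 1(ii) to $Q_{j_*}$, and use $J_j\ge Q_{j_*}$ for $j\ge j_*$.

**(iii)** Apply (ii) to a ball containing all the estimates. By (8), for all large $j$,

$$\operatorname{dist}(\hat\theta_j,\mathcal V)^\nu\le (C_0/c)\,\eta_j^{\,j}\le\eta_j^{\nu}.$$

Choose $w_j\in\mathcal V$ with $\|w_j-\hat\theta_j\|\le\eta_j$, and put $\Delta_j=\|\hat\theta_{j+1}-\hat\theta_j\|$. Since $J_{j+1}(w_j)=0$, (5) gives

$$H_{j+1}(\hat\theta_{j+1})+\beta_{j+1}\Delta_j\le P_{j+1}(w_j)+\eta_{j+1}\le H_j(\hat\theta_j)+4\eta_j.$$

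Inequality (6) with $\vartheta=\hat\theta_{j+1}$, together with $H_j\le H_{j+1}$, gives

$$H_j(\hat\theta_j)\le H_{j+1}(\hat\theta_{j+1})+\beta_j\Delta_j+\eta_j.$$

Adding the two yields $(\beta_{j+1}-\beta_j)\Delta_j\le5\eta_j$, that is, $\Delta_j\le10\cdot2^j\eta_j$. Since $\eta_{i+1}\le\eta_i/4$,

$$\sum_{i\ge j}\Delta_i\le20\cdot2^j\eta_j\le\epsilon_j.$$

Thus the estimates converge with the stated accuracy. The limit lies in $\mathcal V$ because $\mathcal V$ is closed. ∎

### C. Decomposition of the Estimation Error

Theorem 1 splits the error as

$$\theta-\hat\theta(t)=\big(\theta_\infty-\hat\theta(t)\big)+\big(\theta-\theta_\infty\big).$$

The first part tends to zero. The second is constant and has no effect on the trajectory.

If $g=\phi(x)^T\vartheta$, then $\mathcal V=\theta+\mathcal N$ with $\mathcal N=\bigcap_t\ker\phi(x(t))^T$. This $\mathcal N$ is the final unexcited subspace of [1], and $\operatorname{dist}(\hat\theta,\mathcal V)$ is the norm of the corresponding excited error. We therefore use $\operatorname{dist}(\hat\theta,\mathcal V)$ as the excited error in general, although $\mathcal V$ may now be singular or disconnected.

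### D. Control Design and Convergence Analysis

Fix $k,T>0$. Let $a(x)\ge0$ be locally Lipschitz and such that, for each bounded set of $\vartheta$, some constant $b$ satisfies

$$\|g(x,\vartheta)\|\le b\,(k+a(x))\quad\text{for all }x.\tag{9}$$

The choice $a(x)=\max_{\|w\|\le1}\|g(x,\|x\|w)\|$ always works. It dominates $\|g(x,\vartheta)\|$ when $\|x\|\ge\|\vartheta\|$, and the remaining pairs $(x,\vartheta)$ form a bounded set.

Take $t_j=(j-1)T$, $\epsilon_j=\exp(-j^2)$ and

$$u=-(k+a(x))e-f(x)-g(x,\hat\theta)+\dot x_r.\tag{10}$$

**Theorem 2.** *Consider (1), (5), (10) under Assumption 1, with arbitrary $x(0)$, $\hat\theta_0$ and $\theta$. In both of the following cases, the solution is global and $x,u,\hat\theta$ are bounded.*

*(i) Suppose that $d=0$ and Assumption 2 holds. There are $C$ and $\theta_\infty$ such that, for all $t\ge0$, $g(x(t),\theta_\infty)=g(x(t),\theta)$ and*

$$\|e(t)\|\le C\exp(-kt),\qquad\|\hat\theta(t)-\theta_\infty\|\le C\exp(-t^2/T^2).\tag{11}$$

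*(ii) Suppose that $g$ is $2\pi$-periodic in each entry of $\vartheta$, $J_j=S_j$, and $d$ is measurable with $\|d\|\le\bar d$ for an unknown $\bar d$. Then, even without Assumption 2,*

$$\limsup_{t\to\infty}\|e(t)\|\le(1/k+3T)\,\bar d.$$

*Proof.* The estimates lie in a fixed ball for as long as the solution exists. In case (i), this follows from (7) with $\vartheta=\theta$. In case (ii), apply (7) to a periodic translate of $\hat\theta_j$ within $\pi\sqrt p$ of $\hat\theta_0$. The costs cancel, so $\|\hat\theta_j-\hat\theta_0\|\le3\pi\sqrt p+1$.

The error obeys

$$\dot e=-(k+a(x))e+g(x,\theta)-g(x,\hat\theta)+d.\tag{12}$$

By (9), $\frac{d}{dt}\|e\|\le-(k+a)(\|e\|-2b)+\bar d$, with $\bar d=0$ in case (i). Hence $\|e\|\le\max\{\|e(0)\|,\,2b+\bar d/k\}$. This proves global existence and boundedness.

**(i)** Theorem 1 supplies $\theta_\infty\in\mathcal V$. Since $t<jT$ on $[t_j,t_{j+1})$, it also gives the second bound in (11). We may replace $\theta$ by $\theta_\infty$ in (12). With $L$ a Lipschitz constant of $g$ on the relevant compact set, this gives

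$$\exp(kt)\|e(t)\|\le\|e(0)\|+L\int_0^\infty\exp(ks)\|\hat\theta(s)-\theta_\infty\|\,ds<\infty.$$

**(ii)** The signals are bounded and each window in (4) has length $T$. So the $S_j$ are uniformly bounded and uniformly Lipschitz on compact sets, and they increase there uniformly to a limit $S_\infty$. Since $S_j(\theta)\le(T\bar d)^2$, inequality (7) gives

$$\limsup_j S_\infty(\hat\theta_j)=\limsup_jS_j(\hat\theta_j)\le(T\bar d)^2.$$

Fix $\delta>T\bar d$. For large $j$, we have $\|r(t,\hat\theta_j)\|\le\delta$ on $(t_j,t_{j+1}]$. On this interval, (12) reads $\dot e=-(k+a)e+\dot r(t,\hat\theta_j)$. Put $q=\exp(-\int_{t_j}^t(k+a)\,ds)$. Variation of constants and integration by parts give

$$\|e(t)\|\le q\|e(t_j)\|+(2-q)\delta.$$

Thus $y=\max\{\|e\|-\delta,0\}$ satisfies $y(t)\le\exp(-k(t-t_j))\,y(t_j)+\delta$. It follows that

$$\limsup_j y(t_j)\le\frac{\delta}{1-\exp(-kT)}\le\delta\Big(1+\frac1{kT}\Big).$$

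Therefore $\limsup\|e\|\le\delta(3+1/(kT))$. Let $\delta\downarrow T\bar d$. ∎

**Remark 1.** For $g=\phi(x)^T\vartheta$, Assumption 2 holds automatically. Part (i) then gives the conclusions of [1, Theorem 2], with an exponent independent of the excitation and with a convergent unexcited component. In this case $Q_j$ is a quadratic whose bounded coefficients come from finitely many integrators, and (5) with $J_j=Q_j$ is a convex problem. Like the overshoot constant in [1], $C$ depends on the trajectory. We claim no uniform bound on it.

**Remark 2.** If $\theta\in[-R,R]^p$ with $R$ known, the entrywise substitution $\vartheta\mapsto R\sin\vartheta$ makes $g$ periodic. It preserves (2), by the composition estimate in [15, Theorem 4.7]. One controller then has both properties in Theorem 2.

**Remark 3.** For periodic $g$, part (i) can be achieved with finitely many stored windows. Let $q_j=\int_{t_j}^{t_{j+1}}\|r\|^2ds$ and $J_1=0$, and let $N-1$ be the number of windows stored so far. If $q_j\le NJ_j^{1/N}$ everywhere, discard the window and set $J_{j+1}=J_j$. Otherwise store it and set $J_{j+1}=J_j+q_j$.

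These costs are nondecreasing, of class $C^M$, and have zero sets $\mathcal V_j$, so Theorems 1 and 2(i) hold with the same proofs. Put $\delta=\operatorname{dist}(\cdot,\mathcal V)/(\pi\sqrt p)\le1$. Boundedness of the signals gives $q_j\le L'\delta$ with $L'$ independent of $j$. Theorem 1(ii) gives $J_j\ge c\delta^\nu$ for large $j$. For such $j$, every window is discarded once $N\ge\nu$ and $Nc^{1/N}\ge L'$.

## III. General Plants with Input Delay

Consider

$$\dot x(t)=F(x(t),v(t),\theta),\qquad v(t)=u(t-D),\qquad e=h(x)-x_r(t).\tag{13}$$

The state is measured. The delay $D\ge0$ and the bounded measurable initial input $v|_{[0,D)}$ are known.

**Assumption 3.** $F$ is known, locally Lipschitz, and of class $C^M$ in $\vartheta$, with $M$ satisfying (QA). If $D>0$, solutions exist for all forward time, for every parameter, initial state and locally bounded input.

**Assumption 4.** A feedback $\kappa(t,x,\vartheta)$ and a continuous function $U(t,x,\vartheta)\ge\|h(x)-x_r(t)\|$ are available $T+D$ time units ahead, with these properties:

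- $\kappa$ is measurable in $t$. On bounded sets of $(x,\vartheta)$ it is bounded and Lipschitz, uniformly in $t$.
- For each $\vartheta$, $\inf_tU(t,x,\vartheta)\to\infty$ as $\|x\|\to\infty$.
- $\exp(kt)\,U(t,\xi(t),\vartheta)$ is nonincreasing along $\dot\xi=F(\xi,\kappa(t,\xi,\vartheta),\vartheta)$.

**Prediction.** Put $s_j=t_j+D$. On $[t_j,s_j+T]$, let $\xi_j(\cdot;\vartheta)$ solve $\dot\xi=F(\xi,w,\vartheta)$ from $\xi(t_j)=x(t_j)$. Here $w$ is the already issued input $v$ before $s_j$, and $w(s)=\kappa(s,\xi(s),\vartheta)$ afterwards. This solution exists by Assumptions 3 and 4.

**Control law.** If $D>0$, set $t_{j+1}=t_j+T$ and apply

$$u(t)=\kappa\big(t+D,\ \xi_j(t+D;\hat\theta_j),\ \hat\theta_j\big),\qquad t\in[t_j,t_{j+1}).$$

If $D=0$, apply $u=\kappa(t,x,\hat\theta_j)$. In this case $t_{j+1}$ is the earlier of $t_j+T$ and the first time at which $\|x-\xi_j(\cdot;\hat\theta_j)\|=1$.

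**Requested accuracy.** Let $X_j(\cdot;\vartheta,\vartheta')$ be the state on $[t_j,s_j+T]$ that would result from $x(t_j)$ with estimate $\vartheta$ and plant parameter $\vartheta'$. For $D>0$ it solves $\dot X=F(X,w,\vartheta')$, with the function $w$ used for $\xi_j(\cdot;\vartheta)$. For $D=0$ it solves $\dot X=F(X,\kappa(s,X,\vartheta),\vartheta')$.

Call $(\vartheta,\vartheta')$ *good* if $X_j$ exists on the whole interval and

$$\|X_j(s)-\xi_j(s;\vartheta)\|<1\quad\text{on }[t_j,s_j+T],\tag{14}$$

$$U(s,X_j(s),\vartheta')<\exp(-k(s-s_j))\,U(s_j,X_j(s_j),\vartheta')+\exp(-j^2)\quad\text{on }[s_j,s_j+T].\tag{15}$$

When $\vartheta'=\vartheta$ we have $X_j=\xi_j$, so the pair is good. By continuous dependence of solutions on parameters, the good pairs form an open set. By compactness, there is $\epsilon_j>0$ such that all pairs with $\|\vartheta\|\le j$ and $\|\vartheta'-\vartheta\|\le\epsilon_j$ are good. Take the largest such $\epsilon_j$ of the form $2^{-i}\exp(-j^2)$, $i=0,1,\dots$, and then perform the update (5). Only information available at $t_j$ is used.

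**Theorem 3.** *Under Assumptions 3 and 4, for all initial data and all $\theta$, the closed loop has a global solution, and $t_{j+1}-t_j=T$ for all large $j$. The signals $x,u,\hat\theta$ are bounded, and (11) holds for some $C$ and some $\theta_\infty\in\mathcal V$.*

*Proof.* Every step is well defined and has positive length. For $D>0$ this follows from forward completeness. For $D=0$, the state stays within distance one of the prediction until the next update.

Theorem 1 applies even if $t_\infty$ is finite. It gives $\theta_\infty\in\mathcal V$ such that $(\hat\theta_j,\theta_\infty)$ is good at step $j$ for all large $j$. Since $\theta_\infty\in\mathcal V$, the actual trajectory also solves (13) with parameter $\theta_\infty$. By uniqueness, for these $j$,

$$x=X_j(\cdot;\hat\theta_j,\theta_\infty)\quad\text{on }[t_j,t_{j+1}+D].$$

By (14), no early update occurs at these steps. Hence $t_{j+1}=t_j+T$ and $t_\infty=\infty$.

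Put $y(s)=\exp(ks)\,U(s,x(s),\theta_\infty)$. Since $s_j+T\le jT+D$, (15) gives

$$y(s)\le y(s_j)+\exp\big(k(jT+D)-j^2\big),\qquad s\in[s_j,s_{j+1}].$$

The increments are summable, so $y$ is bounded. This proves the bound on $e$ and the boundedness of $x$. By (14) the predictions are bounded, and hence so is $u$. Finally, $\epsilon_j\le\exp(-j^2)$ and $t_{j+1}\le jT$ give the bound on $\hat\theta$. ∎

## IV. Necessity of Quasianalyticity

Consider

$$\dot x=v+g(x,\theta),\qquad v(t)=u(t-D),\qquad e=x-x_r,\tag{16}$$

and let $\mathcal V=\{\vartheta: g(x(t),\vartheta)=g(x(t),\theta)\text{ for all }t\ge0\}$ as before.

Fix the reference and the initial data. A *causal controller* assigns to each $\theta$ a locally integrable input, a global solution $x^\theta$ and an estimate $\hat\theta$, subject to two conditions.

- **(C1)** For each $t$, $x^\theta(t)$ and $\hat\theta(t)$ are Borel functions of $\theta$.
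- **(C2)** If $g(x^\theta(s),\theta')=g(x^\theta(s),\theta)$ for all $s\le t$, then the runs for $\theta$ and $\theta'$ have the same state and estimate on $[0,t]$, and the same $v$ a.e. on $[0,t+D]$.

Condition (C2) says that the controller learns about $\theta$ only through the past state. Its gain, memory and computation are unrestricted.

**Theorem 4.** *Let $M$ violate (QA) and let $0<\lambda<1$. There are a compact set $\Theta\subset[0,1]$ of Lebesgue measure $\lambda$ and a bounded, globally Lipschitz, smooth map $g:\mathbb R^2\times\mathbb R\to\mathbb R^2$, of class $C^M$ in $\vartheta$, with the following property.*

*Let $D\ge0$, and let $\rho(t)>0$ be continuous and decrease to zero. There is a smooth reference, with each derivative bounded, such that for all initial data, every causal controller and almost every $\theta\in\Theta$:*

*(i) if $D>0$, then $\|e(t)\|>\rho(t)$ at arbitrarily large times;*

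*(ii) if $D=0$, then $\|e(t)\|+\operatorname{dist}(\hat\theta(t),\mathcal V)>\rho(t)$ at arbitrarily large times.*

*Proof.* We hide each digit of $\theta$ in its own disc, arranged so that no trajectory can inspect all the discs in finite time.

**Step 1: the discs.** List the points $(1/m,\,i/m^2)$, $1\le i\le m$, as $z_1,z_2,\dots$ with $m$ nondecreasing. Let $B_j$ be the open disc about $z_j$ of radius $R_j=1/(8m^2)$. The concentric discs of radius $2R_j$ are disjoint, and $\sum_jR_j=\sum_m1/(8m)=\infty$. A curve that meets $B_j$ and another disc has length at least $R_j$ inside the doubled disc. Hence every curve of finite length misses infinitely many $B_j$.

Put $z_0=(2,0)$, which is at distance at least $7/8$ from every disc. The segment $[z_0,z_j]$ satisfies

$$\operatorname{dist}([z_0,z_j],B_l)>R_j\qquad\text{for }l>j.\tag{17}$$

Indeed, its slope is at most one in magnitude, so the other centers with the same $m$ are at least $1/(\sqrt2m^2)$ away. Centers with larger $m$ lie at least $1/(2m^2)$ to its left.

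**Step 2: the plant.** Let $\Theta$ be a symmetric Cantor set of measure $\lambda$. Its points are coded by digits $\omega_j(\theta)\in\{0,1\}$, which are independent fair bits under normalized Lebesgue measure. By Lemma 2 there are functions $\chi_j$, with constants $A_j$, such that $\chi_j=\omega_j$ on $\Theta$.

Choose smooth $\varphi_j$, positive on $B_j$ and zero elsewhere, and set

$$g(x,\vartheta)=\sum_{j\ge1}\varphi_j(x)\chi_j(\vartheta)\,(1,0)^T.$$

Scale $\varphi_j$ so that $A_j\sup\varphi_j\le2^{-j}$, and so that the $j$th term has $C^j$ norm and Lipschitz constant at most $2^{-j}$. Then $g$ is smooth, bounded and $1$-Lipschitz, and $\|\partial_\vartheta^lg\|\le2^l\,l!\,M_l$.

**Step 3: the reference.** Let $\sigma:\mathbb R\to[0,1]$ be smooth, zero outside $(0,2)$, and strictly increasing on $[0,1]$ with $\sigma(1)=1$. Put $\gamma_j(s)=z_0+\sigma(s)(z_j-z_0)$.

If $D>0$, choose $0<s_j^-<s_j^+\le1$ with $s_j^+-s_j^-\le D$, on the two sides of the moment at which $\gamma_j$ enters $B_j$. Set

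$$c_j=\int_{s_j^-}^{s_j^+}\varphi_j(\gamma_j(s))\,ds>0.$$

If $D=0$, set $s_j^-=0$ and $c_j=1/\sup|\chi_j'|$. In both cases $\ell_j=\operatorname{dist}(\gamma_j([0,s_j^-]),B_j)>0$. Choose positive times with $\tau_{j+1}>\tau_j+2$ and

$$\rho(\tau_j)<\min\{R_j,\ \ell_j,\ c_j/4\}.\tag{18}$$

The reference is $x_r(t)=z_0+\sum_j\sigma(t-\tau_j)(z_j-z_0)$. It rests at $z_0$ and makes one excursion to each disc.

**Step 4: the successful parameters.** Fix a controller. Let $G_N$ be the set of $\theta\in\Theta$ for which $\|e(t)\|\le\rho(t)$ for all $t\ge\tau_N$ and, if $D=0$, also

$$|\chi_j(\hat\theta(\tau_j))-\omega_j(\theta)|<1/2\qquad\text{for all }j\ge N.\tag{19}$$

By (C1) and the continuity of $e$ and $\rho$, this set is Borel.

Every $\theta$ for which the conclusion fails lies in some $G_N$. For $D>0$ this is immediate. For $D=0$, (18) gives $x(\tau_j+1)\in B_j$ for large $j$, so $\chi_j=\omega_j(\theta)$ on $\mathcal V$. The bound $\operatorname{dist}(\hat\theta(\tau_j),\mathcal V)<c_j/4$ then implies (19). It therefore suffices to prove that each $G_N$ is null.

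Let $I(\theta)$ be the set of $j\ge N$ for which $x^\theta([0,\tau_N])$ misses $B_j$. It is infinite, because an absolutely continuous curve on a compact interval has finite length. Write $\theta'\sim\theta$ if their digits differ only at indices in $I(\theta)$. By (C2), such parameters have the same trajectory on $[0,\tau_N]$, so $I(\theta')=I(\theta)$. Thus $\sim$ is an equivalence relation.

**Step 5: each class contains at most one point of $G_N$.** Suppose that $\theta\sim\theta'$ are distinct points of $G_N$. Let $j$ be their first differing digit, and put $t^-=\tau_j+s_j^-$. If digit $l$ differs, then $l\ge j\ge N$, and $x^\theta$ avoids $B_l$ on $[0,t^-]$:

- Up to $\tau_N$, this holds because $l\in I(\theta)$.
- While the reference rests after $\tau_N$, it holds because $\|e\|<1/8$.
- During an excursion $i$ with $N\le i<l$, it follows from (17) and $\|e\|<R_i$.
- For $l=j$, it holds on $[\tau_j,t^-]$ because $\|e\|<\ell_j$.

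Hence (C2) applies at $t^-$. If $D=0$, the two runs have the same $\hat\theta(\tau_j)$, which contradicts (19).

If $D>0$, put $t^+=\tau_j+s_j^+$. The runs have the same state at $t^-$ and the same input on $[t^-,t^+]$, so

$$x^\theta(t^+)-x^{\theta'}(t^+)=\int_{t^-}^{t^+}\big(g(x^\theta,\theta)-g(x^{\theta'},\theta')\big)\,dt.$$

The left side has norm at most $2\rho(\tau_j)$. Replacing both states by $x_r$ changes the integral by at most $2\rho(\tau_j)$. The resulting integral has norm $c_j$, because the earlier digits agree and, by (17), the reference misses the later discs. Thus $c_j\le4\rho(\tau_j)$, contrary to (18).

**Step 6: $G_N$ is null.** Let $\pi_i$ flip the digit whose index is the $i$th smallest element of $I(\theta)$. The set on which that index equals $j$ is Borel, since visits to an open disc can be tested at rational times. This set is also invariant under flipping digit $j$. Hence $\pi_i$ is a measure-preserving involution of $\Theta$.

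By Step 5, the sets $\pi_i(G_N)$, $i\ge1$, are pairwise disjoint. They have equal measure and lie in $[0,1]$, so that measure is zero. ∎

**Corollary 1.** *Fix a weight $M$ and a delay $D\ge0$. Consider all plants (16), in all dimensions, with $g$ bounded, locally Lipschitz and of class $C^M$ in $\vartheta$. The following are equivalent.*

*(a) $M$ satisfies (QA).*

*(b) For every such plant, all initial data and every known reference satisfying Assumption 1, some causal controller makes $\|e\|+\operatorname{dist}(\hat\theta,\mathcal V)$ decay exponentially for every $\theta$.*

*If $D>0$, the equivalence also holds with $\|e\|$ alone in (b).*

*Proof.* Assume (a). For $D=0$, use Theorem 2(i). For $D>0$, use Theorem 3 with $\kappa=-ke-g(x,\vartheta)+\dot x_r$ and $U=\|e\|$. In (5), select the first admissible member of a fixed dense sequence. Each choice of $\epsilon_j$ and $\hat\theta_j$ then has countably many outcomes, determined by Borel conditions on past data, so (C1) and (C2) hold. If (a) fails, apply Theorem 4 with $\rho(t)=1/(1+t)$. ∎

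**Remark 4.** The estimation term cannot be removed from Theorem 4(ii), because an undelayed sliding-mode law rejects any bounded $g$. Also, Theorem 2(ii) with $\bar d=0$ still gives $e\to0$ for every locally Lipschitz parameterization with a known parameter box, when there is no delay.

## V. Examples

### A. Networks of Unknown Architecture

The number of parameters need not be known.

**Corollary 2.** *Let $d=0$ and let Assumption 1 hold. Suppose that the uncertainty in (1) is exactly a finite feedforward network, with at least one $\tanh$ hidden layer and an affine readout of the last hidden layer. One controller, which knows neither the depth, the widths nor the weights, keeps $x,u$ bounded and achieves $\|e(t)\|\le C\exp(-kt)$ with a trajectory-dependent $C$.*

*Proof.* Number the architectures $i=1,2,\dots$, and form the disjoint union of their parameter spaces. Use the Euclidean distance within a component, and $\|\vartheta\|+i+i'+\|\vartheta'\|$ between components $i\ne i'$. Closed balls in this metric are compact and meet finitely many components. Use this metric in (5). Each model is analytic, and (9) holds with $a=0$.

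Theorem 1(ii) holds on each component met by $K$. If $\mathcal V$ meets the component, repeat the proof with a point of that intersection in place of $\theta$. If it does not, compactness gives $J_j\ge c>0$ on that part of $K$ for large $j$. The finitely many resulting bounds combine, since $\operatorname{dist}(\cdot,\mathcal V)$ is bounded on $K$.

The rest of the proof of Theorem 1 uses only the triangle inequality and the compactness of balls. The estimates eventually stay in the component of $\theta_\infty$, and the proof of Theorem 2(i) then applies. ∎

### B. Strict-Feedback Systems

Let $\dot x_i=x_{i+1}+\psi_i(x_1,\dots,x_i,\theta)$ for $1\le i\le n$, with $x_{n+1}=v$, output $x_1$ and real-analytic $\psi_i$. Let $x_r\in C^n$ be known and bounded together with its first $n$ derivatives.

For each $\vartheta$, the error and its first $n-1$ derivatives form a global triangular coordinate system $z$. Feedback linearization gives $\dot z=Az$, where $A$ can be chosen with $A+kI$ Hurwitz. Take $P\ge I$ with $(A+kI)^TP+P(A+kI)\le0$. Then $U=(z^TPz)^{1/2}$ verifies Assumption 4. Theorem 3 gives global exponential tracking for $D=0$, and for any known $D>0$ if the family is forward complete.

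## VI. Conclusion

Exponential adaptive tracking without excitation does not require linearity in the parameters. With exact state measurements and no disturbance, quasianalytic dependence suffices for tracking at the assigned rate and for convergence of the estimate. No non-quasianalytic Denjoy–Carleman class admits the same guarantee.

The general design uses a nonconvex search of increasing precision, and its overshoot constant depends on the trajectory. Efficient implementations, measurement noise and disturbances in the setting of Section III are not addressed here.

## Appendix: Proof of Lemma 2

We use [23, Theorem 1.3.5]: if $a_0\ge a_1\ge\dots>0$ has finite sum, there is a smooth $\psi$ supported in $[0,\sum_l a_l]$ with $\int\psi=1$ and $|\psi^{(l)}|\le2^l/(a_0\cdots a_l)$.

Let $\delta=\operatorname{dist}(K_0,K_1)$. The numbers $\mu_l=M_l/((l+1)M_{l+1})$ are decreasing and summable. Take $a_l=\min\{\varepsilon,\mu_l\}$, with $\varepsilon$ so small that $\sum_l a_l<\delta/2$. Since $a_l=\mu_l$ for all but finitely many $l$, there is $c>0$ with

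$$a_0\cdots a_{l-1}\ge c\,\mu_0\cdots\mu_{l-1}=\frac{c}{l!\,M_l}\qquad(l\ge1).$$

The open $\delta/2$-neighborhood $E$ of $K_1$ is a finite union of intervals. The bounded function $\chi=\mathbf 1_E*\psi$ equals one on $K_1$ and zero on $K_0$. For $l\ge1$, $\chi^{(l)}$ is a signed sum of a fixed number of translates of $\psi^{(l-1)}$. The required bound follows. ∎
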